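# A Short Proof of the Bias Bound for Differentiable Particle Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Differentiable Particle Filters (PF) replace random resampling by averaging along an entropy-regularized Optimal Transport (OT) plan. Averaging makes the filter smooth in its parameters. However, it also biases the likelihood estimate, and the main theorem of Corenflos, Thornton and Doucet bounds the resulting error in the log-likelihood. Existing proofs compare the particle plan with a limiting transport map and then propagate the error through the filter. We give a short proof that needs neither step. Second differences of a convex function control the resampling error, and a telescoping identity converts it into the likelihood error. The bound holds for every number of particles, with no assumption on transport maps. We make explicit a continuity condition that the original argument uses tacitly in Lipschitz form, and show by an example that the tacit condition matters.

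## 1 Introduction

We first fix notation for state-space models and PF. We then recall the theorem, describe how it has been approached so far, and summarize what is new here.

### 1.1 State-Space Models

Let $(X_t)_{t\ge1}$ be a Markov chain on $\mathbb R^d$ with initial density $\mu$ and transition density $f(x'|x)$, both with respect to Lebesgue measure. It is observed through densities $g(y|x)$. The parameters and the observations $y_{1:T}$ are fixed. We write $g_t=g(y_t|\cdot)$ and $\ell=\log p(y_{1:T})$. To treat all times alike, we put $f_1(\cdot|x)=\mu$ and $f_t=f$ for $t\geq2$.

The backward functions $H_t(x)=p(y_{t+1:T}|X_t=x)$ are given by

$$H_T=1,\qquad H_{t-1}(x)=\int f_t(x'|x)\,g_t(x')H_t(x')\,\mathrm dx'. \tag{1}$$

In particular, $H_0$ is the constant $e^{\ell}$. For a measure or density $\gamma$, we write $\gamma(\psi)=\int\psi\,\mathrm d\gamma$.

### 1.2 Particle Filtering

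Let $q_t(x'|x)$ be proposal densities, with incremental weights $\omega_t$ satisfying
$$q_t(x'|x)\,\omega_t(x,x')=f_t(x'|x)\,g_t(x').$$
The bootstrap PF has $q_t=f_t$ and $\omega_t=g_t$. Starting from dummy points $\tilde X_0^i=0$, the filter repeats three steps for $t=1,\dots,T$.

1. Given the past, draw $X_t^i\sim q_t(\cdot|\tilde X_{t-1}^i)$ independently for $i=1,\dots,N$.
2. Set $\hat p_t=\frac1N\sum_i\omega_t(\tilde X^i_{t-1},X^i_t)$ and $w_t^i=\omega_t(\tilde X^i_{t-1},X^i_t)/(N\hat p_t)$.
3. Resample as in Section 2.1, with regularization $\epsilon>0$, to obtain $\tilde X_t^1,\dots,\tilde X_t^N$.

It returns $\hat\ell=\sum_t\log\hat p_t$, whose expectation is denoted by $\ell_\epsilon^{\rm ELBO}$. We use the random measures

$$\xi_t=\frac1N\sum_i\delta_{X_t^i},\qquad \eta_t=\sum_iw_t^i\delta_{X_t^i},\qquad\tilde\eta_t=\frac1N\sum_i\delta_{\tilde X_t^i}.$$

### 1.3 Likelihood Bias, Earlier Proofs and Contributions

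Corenflos, Thornton and Doucet [1, Proposition 3.3] state that, under regularity assumptions and along some increasing sequence $(N_k)$,

$$\frac1T\big|\ell_\epsilon^{\rm ELBO}-\ell\big|\le K\Big[\frac C{N_k}+\bar\kappa_{N_k}+\bar{\mathcal E}_{N_k,\epsilon}\Big], \tag{2}$$

where $\bar\kappa_{N_k}\to0$ as $k\to\infty$ and $\bar{\mathcal E}_{N_k,\epsilon}\to0$ as $\epsilon\to0$. Their argument builds on convergence results for the ensemble transform of Reich [3, 4, 5]. It assumes that the particle measures and the OT plans between them converge. It then combines a bias expansion for normalized importance sampling with exponential forgetting of the filter.

The later version with Deligiannidis [2] gives high-probability bounds under different hypotheses; see also [6]. It relies on quantitative stability of OT, and requires a bounded state space, Wasserstein contraction and Lipschitz transport maps. Consistency follows when $\epsilon=o(1/\log N)$. The recent stability bound for entropic maps in [7] also assumes a regular transport map. A remark closing [1, Section 7] suggests working instead with the spread of each row of the transport matrix, but leaves open how to bound it. We carry out that suggestion.

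Our contributions are the following.

- We bound the spread of the rows by an elementary deterministic inequality. No limiting transport problem appears.
- We deduce (2) for all $N$, with error terms that separate $N$ from $\epsilon$. No filter stability or ratio expansion is used.
- We identify a regularity condition used tacitly in [1], and show that an inequality printed there fails without it.

Two further ideas come from earlier work. Telescoping against backward functions is classical in the analysis of PF [8]. The principle that the gradient of a Lipschitz convex function oscillates little on average was used for unregularized OT by Carlier, Delalande and Mérigot [9], and more recently by Ford [10]. These are the closest precedents we know for Lemma 2.1. The link between entropic potentials and conditional moments is also well known; see e.g. [11]. None of these results is needed as an input.

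The main theorem is proved in Appendices A and B. Appendices C and D contain only complements.

## 2 Resampling via Regularized Optimal Transport

### 2.1 Differentiable Ensemble Transform

We drop the time index in this section. Given points $X^i$ and positive weights $w^i$ summing to one, let $\mathbf P=(p_{ij})$ minimize

$$\sum_{i,j}p_{ij}\Big(|X^i-X^j|^2+\epsilon\log\frac{Np_{ij}}{w^j}\Big) \tag{3}$$

over nonnegative matrices with row sums $1/N$ and column sums $w^j$. The Differentiable Ensemble Transform (DET) is $\tilde X^i=N\sum_jp_{ij}X^j$.

Besides the marginals, the main proof uses only the first-order condition for (3) [12, Proposition 4.3]. It says that, for some positive numbers $u_i,v_j$,

$$p_{ij}=u_iv_j\exp\big(2\langle X^i,X^j\rangle/\epsilon\big). \tag{4}$$

### 2.2 Spread of the Rows

Define the spread
$$D=\sum_{i,j}p_{ij}|X^j-\tilde X^i|.$$
For any function $\psi$, the marginal constraints give

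$$\eta(\psi)-\tilde\eta(\psi)=\sum_{i,j}p_{ij}\big(\psi(X^j)-\psi(\tilde X^i)\big). \tag{5}$$

Thus $D$ bounds the resampling error on 1-Lipschitz functions. The next lemma shows that $D$ is small when $\epsilon$ is small and the unweighted cloud $\xi$ is close to a density. Let $W(\xi,\beta)$ be the supremum of $|\xi(\psi)-\beta(\psi)|$ over 1-Lipschitz $\psi$, and let $e_1,\dots,e_d$ be the coordinate vectors.

**Lemma 2.1.** Let $\beta$ be a probability density with a finite first moment, and suppose that $\beta\le\rho$ for an integrable function $\rho$. Put
$$m_R(x)=|x|\mathbf 1_{\{|x|>R\}},\qquad \tau(r)=\max_k\int|\rho(x+re_k)-\rho(x)|\,\mathrm dx.$$
Then, for all $R,r>0$,

$$D\le4\eta(m_R)+dR\,\tau(r)+\frac dr\big(\epsilon+4R\,W(\xi,\beta)\big). \tag{6}$$

## 3 Bias of the Log-Likelihood Estimate

### 3.1 Assumptions

**Assumption 3.1.** *Mixing.* For some $\delta\in(0,1]$ and some probability density $\nu$,
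$$\delta\nu(x')\le f(x'|x)\le\delta^{-1}\nu(x'),\qquad\delta\le g_t\le\delta^{-1},\qquad\delta\le\omega_t\le\delta^{-1}.$$

**Assumption 3.2.** *Growth.* The densities $\mu$ and $\nu$ have finite first moments.

**Assumption 3.3.** *Continuity.* The functions $H_1,\dots,H_{T-1}$ are continuous at Lebesgue-almost every point.

By (1) and Assumption 3.1, the normalized backward functions satisfy

$$h_t:=\frac{H_t}{\nu(g_{t+1}H_{t+1})}\in[\delta,\delta^{-1}],\qquad1\le t<T. \tag{7}$$

### 3.2 Main Results

The first proposition controls the resampling error at any time.

**Proposition 3.1.** Let Assumptions 3.1 and 3.2 hold. Let $\Psi$ be a uniformly bounded family of Borel functions that is equicontinuous at almost every point. There is a nonnegative function $\Omega$, depending only on $\delta,\mu,\nu,\Psi$, such that $\Omega(u)\to0$ as $u\to0$ and

$$\mathbb E|\tilde\eta_t(\psi)-\eta_t(\psi)|\le\Omega(N^{-1/2})+\Omega(\epsilon)$$

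for all $t,N,\epsilon$ and all $\psi\in\Psi$.

The second shows that the likelihood sees this error through only one test function at each time.

**Proposition 3.2.** Under Assumption 3.1,

$$\frac1T\big|\ell_\epsilon^{\rm ELBO}-\ell\big|\le\frac{\delta^{-8}}N+\delta^{-1}\max_{1\le t<T}\mathbb E|\tilde\eta_t(h_t)-\eta_t(h_t)|, \tag{8}$$

where the maximum is zero if $T=1$.

Together they give the main theorem.

**Theorem 3.3.** Under Assumptions 3.1–3.3, for every $N\ge1$ and $\epsilon>0$,

$$\frac1T\big|\ell_\epsilon^{\rm ELBO}-\ell\big|\le\delta^{-1}\Big[\frac{\delta^{-7}}N+\kappa_N+\mathcal E_\epsilon\Big]. \tag{9}$$

Here $\kappa_N$ does not depend on $\epsilon$ and tends to zero as $N\to\infty$, while $\mathcal E_\epsilon$ does not depend on $N$ and tends to zero as $\epsilon\to0$. If $x\mapsto f(\cdot|x)$ is continuous in $L^1$, both can also be chosen independently of $T$ and of the observations.

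### 3.3 Discussion and Analysis

**The conclusion.** Theorem 3.3 gives (2) with $N_k=k$, $K=\delta^{-1}$ and $C=\delta^{-7}$. It also shows that the bias vanishes whenever $N\to\infty$ and $\epsilon\to0$, at any relative speed. The independence of $\kappa_N$ from $\epsilon$ is important. If arbitrary dependence were allowed, any bounded error would satisfy (2): assign it to $\bar\kappa$ when $N\le1/\epsilon$ and to $\bar{\mathcal E}$ otherwise.

**The listed hypotheses.** The precise form of (2) is [1, Proposition 9.4], which treats the bootstrap PF. For that filter, Assumption 3.1 follows directly from [1, Assumption 9.1]. Assumption 3.2 follows from the second moment bound in [1, Assumption 9.3], because $\mathbb E\xi_1=\mu$ and $\mathbb E\xi_2\ge\delta\nu$. It is not needed when $T=1$. The convergence and transport hypotheses [1, Assumptions 9.2, 9.4 and 9.5] are dropped.

**The continuity hypothesis.** Assumption 3.3 is not on the list in [1]. However, the proof there uses backward functions as test functions in a bounded Lipschitz estimate, as in [1, (81)], and so tacitly takes them to be Lipschitz. Section 4 shows that [1, (78)], from which (2) is deduced there, is false without a condition of this kind. Inequality (8) replaces it and needs no continuity. If the $h_t$ are $L$-Lipschitz, the maximum in (8) is at most $L\max_t\mathbb ED_t$, where $D_t$ is the spread at time $t$. We do not know whether (9) holds for merely measurable $H_t$.

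Assumption 3.3 holds whenever $x\mapsto f(\cdot|x)$ is weakly continuous at almost every point. Indeed, since $f\le\delta^{-1}\nu$, approximating $g_{t+1}H_{t+1}$ in $L^1(\nu)$ by bounded continuous functions approximates $H_t$ uniformly. This covers every transition sampled by a reparameterization that is continuous in the previous state, as backpropagation through the bootstrap PF requires.

### 3.4 Extensions

The same estimates give convergence in mean and explicit rates.

**Proposition 3.4.** (a) Under Assumptions 3.1–3.3, $\frac1T\mathbb E|\hat\ell-\ell|$ is at most the right side of (9) plus $\delta^{-2}(NT)^{-1/2}$.

(b) If Assumption 3.1 holds and $\mu,\nu$ are bounded with compact support, then $\mathbb ED_t\le C(\sqrt\epsilon+N^{-1/(2d+4)})$, with $C$ independent of $t,N,\epsilon$.

The one-step result [1, Propositions 3.1 and 7.1] concerns general random weighted samples, which need not come from a filter. Theorem 3.3 does not use it, but the spread gives a short proof of it too. Let $\mathbf P_{N,\epsilon}$ be the minimizer of (3), and let $\mathbf P_N$ be the unregularized optimal plan of maximal entropy. We identify a plan with the measure $\sum p_{ij}\delta_{(X^i,X^j)}$.

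**Proposition 3.5.** Suppose that, along a sequence of values of $N$, the plans $\mathbf P_N$ almost surely converge weakly to the law of $(X,\mathbf T(X))$, where $X\sim\beta$ and $\beta,\mathbf T$ are deterministic. Suppose also that $\sup_N\mathbb E\sum_jw^j|X^j|^p<\infty$ for some $p>1$. Then $\mathbb ED(\mathbf P_N)\to0$, and for each $N$ we have $\mathbb ED(\mathbf P_{N,\epsilon})\to\mathbb ED(\mathbf P_N)$ as $\epsilon\to0$.

After discarding finitely many $N$, these hypotheses are contained in [1, Assumptions 7.1–7.3]. By (5), the bounds [1, (16)] follow with $\kappa_N=\mathbb ED(\mathbf P_N)$ and $\mathcal E_{N,\epsilon}=|\mathbb ED(\mathbf P_{N,\epsilon})-\kappa_N|$.

## 4 An Example

Let $\mu$ have distribution function $F$, where $F(x)=2/(2-\log x)$ on $(0,1]$, $F=0$ to the left and $F=1$ to the right. Consider the bootstrap PF with $T=2$ and

$$f(x'|x)=\big[1+F(x)(x'-\tfrac12)\big]\mathbf 1_{[0,1]}(x'),\qquad g_1=\tfrac13,\qquad g_2(x)=\tfrac{1+x}6\ \text{ on }[0,1].$$

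Extend $g_2$ continuously by constants. Then $g_1$ and $g_2$ are the likelihoods of two letters in a three-letter alphabet. Assumptions 3.1–3.3 hold with $\nu$ uniform on $[0,1]$ and $\delta=1/6$, but $h_1=1+F/18$ is not Lipschitz.

**Proposition 4.1.** In this model there are $c,C>0$ such that, for all sufficiently small $\epsilon$,

$$\limsup_{N\to\infty}\max_{t\le2}\mathbb ED_t\le C\sqrt{\epsilon\log(1/\epsilon)},\qquad\liminf_{N\to\infty}\big(\ell^{\rm ELBO}_\epsilon-\ell\big)\ge\frac c{\log^2(1/\epsilon)}.$$

Inequality [1, (78)] asserts, under mixing alone, that
$$\frac1T\big|\ell_\epsilon^{\rm ELBO}-\ell\big|\le K\Big[\frac CN+\max_{t\le T}\sup_\psi\big|\mathbb E[\tilde\eta_t(\psi)-\eta_t(\psi)]\big|\Big].$$
Here $\psi$ ranges over 1-Lipschitz functions bounded by one, and the constants depend only on the model. The supremum is at most $\mathbb ED_t$. Letting $N\to\infty$ and then $\epsilon\to0$ therefore contradicts this inequality.

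## 5 Conclusion

The bias bound for differentiable PF rests on two facts. The particles are drawn afresh from a dominated density at each step, which forces the rows of the regularized plan to concentrate whatever errors were made before. The resulting errors then enter the log-likelihood additively. It would be useful to relax the mixing assumption and to find the sharp rate in $N$.

## References

[1] A. Corenflos, J. Thornton and A. Doucet. Differentiable particle filtering. Manuscript, August 27, 2020.

[2] A. Corenflos, J. Thornton, G. Deligiannidis and A. Doucet. Differentiable particle filtering via entropy-regularized optimal transport. In *ICML*, 2021. arXiv:2102.07850.

[3] S. Reich. A nonparametric ensemble transform method for Bayesian inference. *SIAM Journal on Scientific Computing*, 35(4):A2013–A2024, 2013.

[4] A. Myers, A. H. Thiery, K. Wang and T. Bui-Thanh. Sequential ensemble transform for Bayesian inverse problems. arXiv:1909.09591.

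[5] V. Seguy, B. B. Damodaran, R. Flamary, N. Courty, A. Rolet and M. Blondel. Large-scale optimal transport and mapping estimation. In *ICLR*, 2018.

[6] X. Chen and Y. Li. Normalizing flow-based differentiable particle filters. arXiv:2403.01499.

[7] K. Kato and B. Wang. Stability of entropic maps with statistical applications. arXiv:2612.46993.

[8] P. Del Moral. *Feynman-Kac Formulae*. Springer, 2004.

[9] G. Carlier, A. Delalande and Q. Mérigot. Quantitative stability of the pushforward operation by an optimal transport map. arXiv:2401.01088.

[10] W. Ford. Quantitative stability, coercivity and uniqueness of optimal transport plans. arXiv:2609.35574.

[11] S. Chewi and A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. arXiv:2203.04954.

[12] G. Peyré and M. Cuturi. Computational optimal transport. *Foundations and Trends in Machine Learning*, 11(5–6):355–607, 2019.

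## 6 Appendix A: Proof of Proposition 3.1

### 6.1 The Deterministic Estimate

*Proof of Lemma 2.1.* Let $V_i,V_i'$ be independent draws from the $i$th row, that is, from $N\sum_jp_{ij}\delta_{X^j}$. Their mean is $\tilde X^i$, so Jensen's inequality gives $D\le\frac1N\sum_i\mathbb E|V_i-V_i'|$.

If either draw lies outside the ball $B=\{|x|\le R\}$, then $|V_i-V_i'|\le2m_R(V_i)+2m_R(V_i')$. Averaged over $i$, this case contributes at most $4\eta(m_R)$. If $B$ contains no particle, we are done. Otherwise the remaining contribution is at most $\frac1N\sum_i\mathbb E_B|V_i-V_i'|$, where $\mathbb E_B$ conditions both draws to lie in $B$.

Define
$$\Phi(x)=\frac\epsilon2\log\sum_{j:\,X^j\in B}v_j\exp\big(2\langle x,X^j\rangle/\epsilon\big).$$
This function is convex. It is $R$-Lipschitz because its gradient is an average of points of $B$. Fix a coordinate vector $e$. The second difference
$$\Delta(x)=\Phi(x+re)-2\Phi(x)+\Phi(x-re)$$
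is therefore nonnegative and $4R$-Lipschitz. By (4) and the independence of the two conditioned draws,
$$\mathbb E_B\exp\Big(\pm\frac{2r}\epsilon\langle e,V_i-V_i'\rangle\Big)=\exp\Big(\frac2\epsilon\Delta(X^i)\Big).$$
Jensen's inequality and the bound $\exp|z|\le\exp(z)+\exp(-z)$ give

$$r\,\mathbb E_B|\langle e,V_i-V_i'\rangle|\le\Delta(X^i)+\frac\epsilon2\log2\le\Delta(X^i)+\epsilon. \tag{10}$$

It remains to average $\Delta$ over the particles. Since $\Delta\ge0$ and $\beta\le\rho$, a change of variables gives
$$\beta(\Delta)\le\rho(\Delta)=\int\big(\Phi(x+re)-\Phi(x)\big)\big(\rho(x)-\rho(x+re)\big)\,\mathrm dx\le Rr\,\tau(r).$$
Hence $\xi(\Delta)\le Rr\,\tau(r)+4R\,W(\xi,\beta)$. Average (10) over $i$, divide by $r$ and sum over the $d$ coordinate vectors to obtain (6). □

### 6.2 Application to the Particles

*Proof of Proposition 3.1.* Put $\rho=\delta^{-3}(\mu+\nu)$. Assumption 3.1 gives $q_t=f_tg_t/\omega_t\le\rho$ and $w_t^i\le\delta^{-2}/N$. Thus the conditional mean of $\xi_t$ given the past satisfies
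$$\beta_t:=\frac1N\sum_iq_t(\cdot|\tilde X^i_{t-1})\le\rho,$$
and $\mathbb E\eta_t\le\delta^{-2}\rho$ as measures.

We first bound $W(\xi_t,\beta_t)$. Let $S:\mathbb R^d\to\mathbb R^d$ be a Borel map with finitely many values $z$. If $\psi$ is 1-Lipschitz and $\psi(0)=0$, comparison with $\psi\circ S$ gives
$$|\xi_t(\psi)-\beta_t(\psi)|\le(\xi_t+\beta_t)(|\mathrm{id}-S|)+\sum_z|z|\,\big|\xi_t(S=z)-\beta_t(S=z)\big|.$$
Given the past, the particles are independent, so $\xi_t(S=z)$ has variance at most $\beta_t(S=z)/N$. Taking the supremum over $\psi$, then expectations, and applying the Cauchy–Schwarz inequality, we get

$$\mathbb EW(\xi_t,\beta_t)\le2\rho(|\mathrm{id}-S|)+\Big(\frac1N\sum_z|z|^2\Big)^{1/2}. \tag{11}$$

Now let $M$ bound the functions in $\Psi$. Let $o_a(x)$ be the supremum, over $\psi\in\Psi$, of the oscillation of $\psi$ on the open ball of radius $a$ about $x$. This function is lower semicontinuous, is bounded by $2M$, and tends to zero almost everywhere as $a\to0$. For $\psi\in\Psi$ we have $|\psi(x)-\psi(x')|\le o_a(x)+2M|x-x'|/a$. By (5),
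$$|\tilde\eta_t(\psi)-\eta_t(\psi)|\le\eta_t(o_a)+\frac{2M}aD_t.$$
Inserting (6) and (11) yields

$$\begin{aligned}\mathbb E|\tilde\eta_t(\psi)-\eta_t(\psi)|\le{}&\delta^{-2}\rho(o_a)+\frac{2M}a\Big[4\delta^{-2}\rho(m_R)+dR\,\tau(r)+\frac{8dR}r\rho(|\mathrm{id}-S|)\Big]\\&+C\max(\epsilon,N^{-1/2}),\end{aligned}$$

where $C$ depends only on $M,d,a,R,r,S$.

Given $s>0$, choose $a,R,r,S$ in this order so that each of the first four terms contributes at most $s/4$. Dominated convergence provides $a$ and $R$, since $\rho$ has a finite first moment. Continuity of translation in $L^1$ provides $r$. Density of simple functions in $L^1(\rho)$ provides $S$.

The bound becomes $s+C_s\max(\epsilon,N^{-1/2})$, with $C_s$ independent of $t,N,\epsilon,\psi$. The proposition follows with $\Omega(u)=\inf_{s>0}(s+C_su)$. □

## 7 Appendix B: Proofs of Proposition 3.2 and Theorem 3.3

*Proof of Proposition 3.2.* Define
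$$U_t^i=\frac{\omega_t(\tilde X_{t-1}^i,X_t^i)\,H_t(X_t^i)}{\tilde\eta_{t-1}(H_{t-1})},\qquad Z_t=\frac1N\sum_iU_t^i=\frac{\hat p_t\,\eta_t(H_t)}{\tilde\eta_{t-1}(H_{t-1})}.$$
Since $H_0=e^\ell$ and $H_T=1$, summing $\log Z_t$ over $t$ gives the exact identity

$$\hat\ell-\ell=\sum_{t=1}^T\log Z_t+\sum_{t=1}^{T-1}\log\frac{\tilde\eta_t(h_t)}{\eta_t(h_t)}. \tag{12}$$

Given the past, the $U_t^i$ are independent, and the numerator of $U_t^i$ has mean $H_{t-1}(\tilde X^i_{t-1})$ by (1). Hence $Z_t$ has conditional mean one.

By Assumption 3.1 and (7), any two values of $\omega_tH_t$ have ratio at most $\delta^{-4}$. The denominator of $U_t^i$ is an average of such values, so $U_t^i\in[\delta^4,\delta^{-4}]$. Consequently,

$$\mathbb E(Z_t-1)^2\le\frac1{N^2}\sum_i\mathbb E(U_t^i)^2\le\frac{\delta^{-4}}N\,\mathbb EZ_t=\frac{\delta^{-4}}N. \tag{13}$$

Using $0\le z-1-\log z\le(z-1)^2/z$ and $Z_t\ge\delta^4$, we obtain

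$$0\le-\mathbb E\log Z_t=\mathbb E[Z_t-1-\log Z_t]\le\frac{\delta^{-8}}N. \tag{14}$$

Finally, $h_t\ge\delta$, so each term of the second sum in (12) has absolute value at most $\delta^{-1}|\tilde\eta_t(h_t)-\eta_t(h_t)|$. Taking expectations in (12) proves (8). □

*Proof of Theorem 3.3.* The finite family $\Psi=\{h_1,\dots,h_{T-1}\}$ is uniformly bounded by (7), and is equicontinuous almost everywhere by Assumption 3.3. Apply Proposition 3.1 to it and substitute in (8). This gives (9) with $\kappa_N=\Omega(N^{-1/2})$ and $\mathcal E_\epsilon=\Omega(\epsilon)$.

If $x\mapsto f(\cdot|x)$ is continuous in $L^1$, use instead
$$\Psi=\Big\{x\mapsto\int G(x')f(x'|x)\,\mathrm dx'\ :\ G\text{ Borel},\ 0\le G\le\delta^{-4}\Big\}.$$
This family is uniformly bounded and equicontinuous, and it does not depend on $T$ or on the observations. It contains $h_t$, by taking $G=g_{t+1}H_{t+1}/\nu(g_{t+1}H_{t+1})$. □

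## 8 Appendix C: Proofs of the Extensions

*Proof of Proposition 3.4.* (a) The variables $Z_t-1$ are martingale differences, so (13) gives $\mathbb E|\sum_t(Z_t-1)|\le\delta^{-2}\sqrt{T/N}$. The nonnegative remainders $Z_t-1-\log Z_t$ are bounded in mean by (14). Take absolute values in (12) and bound its second sum as before.

(b) We may take $\rho$ to be a multiple of the indicator of a cube, so that $\tau(r)\le Cr$. Choose $R$ so that $m_R$ vanishes on the cube. Let $S$ round the points of the cube to a grid of mesh $s=N^{-1/(d+2)}$, and let it vanish elsewhere. Then (11) gives
$$\mathbb EW(\xi_t,\beta_t)\le C(s+s^{-d/2}N^{-1/2})=2Cs.$$
Now use (6) with $r=\sqrt{\epsilon+s}$. □

*Proof of Proposition 3.5.* For any integrable random vector $V$ and any constant $c$, we have $\mathbb E|V-\mathbb EV|\le2\mathbb E|V-c|$. Applying this to each row gives, for every bounded continuous $S:\mathbb R^d\to\mathbb R^d$,
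$$\mathbb ED(\mathbf P_N)\le2\,\mathbb E\int|x'-S(x)|\,\mathbf P_N(\mathrm dx,\mathrm dx').$$
By bounded convergence, the mean measures $\mathbb E\mathbf P_N$ converge weakly to the law of $(X,\mathbf T(X))$. The moment bound makes $|x'|$ uniformly integrable under them. Hence $\mathbf T\in L^1(\beta)$, and the right side tends to $2\beta(|\mathbf T-S|)$. This can be made arbitrarily small by the choice of $S$, which proves the first claim.

For fixed points and weights, the regularized plan converges as $\epsilon\to0$ to the optimal plan of maximal entropy [12, Proposition 4.1]. The spread is continuous in the matrix and is at most $2\sum_jw^j|X^j|$. Dominated convergence proves the second claim. □

## 9 Appendix D: Proof of Proposition 4.1

*Upper bound.* At time 2 the proposals are bounded by $\frac32\mathbf 1_{[0,1]}$. The proof of Proposition 3.4(b) therefore gives $\limsup_N\mathbb ED_2\le C\sqrt\epsilon$.

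At time 1 the weights are uniform. Divide $[0,1]$ into $m=\lceil\epsilon^{-1/2}\rceil$ equal intervals, containing $n_1,\dots,n_m$ particles. Consider the plan that gives mass $1/(Nn_k)$ to each ordered pair of particles in the $k$th interval. Its objective (3) is at most $\epsilon+\epsilon\log m$. The entropy term is nonnegative for every plan, so the minimizer satisfies
$$D_1\le2\sum_{i,j}p_{ij}|X_1^i-X_1^j|\le2\sqrt{\epsilon(1+\log m)}.$$

*Lower bound.* Put $\gamma=\frac12(F(\epsilon)-F(\epsilon/2))$, which is of order $\log^{-2}(1/\epsilon)$. Let $A_N$ be the event that at least $\gamma N$ of the initial particles lie in $[\epsilon/2,\epsilon]$. By the law of large numbers, $\mathbb P(A_N)\to1$.

For columns with $X_1^j\le\epsilon$, the exponential in (4) lies between $1$ and $e^2$. All column sums are equal, so the corresponding $v_j$ are within a factor $e^2$ of each other. In any given row, the corresponding entries are then within a factor $e^4$ of each other. On $A_N$, every row therefore puts a fraction at least $e^{-4}\gamma$ of its mass on $[\epsilon/2,1]$. For small $\epsilon$, it follows that
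$$\tilde X_1^i\ge e^{-4}\gamma\epsilon/2\ge a:=\epsilon^2\qquad\text{for all }i.$$

The derivative $F'(x)=F(x)^2/(2x)$ is decreasing on $(0,1]$, so $F$ is concave on $[0,1]$. Let $F_a$ equal $F$ on $[a,1]$, and equal the tangent to $F$ at $a$ on $[0,a]$. This function is also concave, and $0\le F_a-F\le1$. Jensen's inequality gives $\tilde\eta_1(F)\ge\eta_1(F)$ always, and $\tilde\eta_1(F)=\tilde\eta_1(F_a)\ge\eta_1(F_a)$ on $A_N$.

We have $\mathbb E\eta_1=\mu$, $F_a\ge F(a)-\frac12F(a)^2$ on $[0,a]$, and $\int_0^aF\,\mathrm dF=\frac12F(a)^2$. Therefore
$$\liminf_N\mathbb E[\tilde\eta_1(F)-\eta_1(F)]\ge\mu(F_a-F)\ge\tfrac12F(a)^2\big(1-F(a)\big).$$
Since $h_1=1+F/18$, we also have
$$\log\frac{\tilde\eta_1(h_1)}{\eta_1(h_1)}\ge\frac{\tilde\eta_1(F)-\eta_1(F)}{19}.$$
The lower bound now follows from (12), (14) and $F(a)=1/(1+\log(1/\epsilon))$. □
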